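\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of a partial null-controllability criterion]
{A short proof of Shklyar's criterion for partial null-controllability by one-dimensional control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a triangular system of two evolution equations with bounded coupling and a scalar control. The diagonal operators have simple eigenvalues, and the generator has discrete spectrum and a Riesz basis of generalized eigenvectors. Under a summability condition on the coupling, Shklyar proved that the first component is null-controllable exactly when a certain family of functions is strongly minimal. We give a short self-contained proof. One identity replaces the eigenvector expansions of the original argument and covers disjoint and overlapping spectra at once.
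\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS(MOS) Subject Classification}: 93B05, 93B60

\section{Introduction and problem statement}

In a system made of several interacting parts, one may wish to bring only one part to rest at a prescribed time. The other parts still act on it, and the control has to compensate for them even when it cannot influence them. This is the problem of partial null-controllability.

Let $X$ be a separable complex Hilbert space\footnote{A real system is replaced by its complexification. Taking real and imaginary parts shows that this does not affect controllability.} with inner product $\ip{\cdot}{\cdot}$, linear in the first argument. We study the equation
\begin{equation}\label{eq}
\dot x(t)=Ax(t)+bu(t),\qquad x(0)=x^0,
\end{equation}
where $A$ generates a $C_0$-semigroup $S(t)$, $b\in X$, and $u$ is a scalar function. Fix a time $t_1>0$ and an orthogonal projection $P$ in $X$.

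\begin{definition}
A state $x^0$ is partially null-controllable on $[0,t_1]$ if the mild solution of \eqref{eq} satisfies $Px(t_1)=0$ for some $u\in L_2[0,t_1]$. The system is partially null-controllable on $[0,t_1]$ if every state is. When $P$ is the identity, we speak of complete null-controllability.
\end{definition}

The reduction of controllability to a moment problem is classical; see \cite{AI,FR}. Boas \cite{Boas} characterized the families whose moment problem is solvable for all square-summable data. They are called Riesz--Fischer, or strongly minimal, families (see also \cite{CCLL,Young}). Shklyar \cite{S11} used them to characterize complete null-controllability. Partial null-controllability of parabolic systems was studied by Ammar Khodja, Chouly and Duprez \cite{ACD}, who obtain their moment problem by testing against solutions of the adjoint system.

For abstract triangular systems, Shklyar \cite[Theorems 1 and 6]{S24} showed that, under spectral assumptions and a summability condition, partial null-controllability is also equivalent to strong minimality. His proof is the only one we know. It expands the solution in generalized eigenvectors, projects the expansion, transforms the cross terms by biorthogonality, and sums them again in a Riesz basis of the second component space. This is done first for disjoint spectra and then for overlapping ones, and each time Boas's theorem is invoked at the end.

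Our goal is a simpler proof of the same criterion. We keep the moment method, but never expand the solution. A coordinate of $Px$ is a coordinate of $x$ minus a coordinate of $(I-P)x$, and for a triangular system the evolution of both is known. This gives the moment problem directly. The classical argument that solves it is included in full, and no result of \cite{S24} is used.

The assumptions on $A$ are those of \cite{S24}:
\begin{enumerate}
\item[(I)] its spectrum consists of eigenvalues of finite multiplicity and has no finite accumulation point;
\item[(II)] its generalized eigenvectors, chosen as in Section \ref{sec:eig}, form a Riesz basis of $X$.
\end{enumerate}
The mild solution is
\begin{equation}\label{sol}
x(t)=S(t)x^0+\int_0^t S(t-\tau)b\,u(\tau)\,d\tau .
\end{equation}

\section{Coupled evolution systems}\label{sec:sys}

From now on $X=Y\times Z$ is a product of Hilbert spaces. We write $x=(x_Y,x_Z)$, identify $Y$ with $Y\times\{0\}$, and take $Px=(x_Y,0)$. The system is
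\begin{equation}\label{CS}
\begin{aligned}
\dot y(t)&=A_Yy(t)+A_{YZ}z(t)+b_Yu(t),\\
\dot z(t)&=A_Zz(t)+b_Zu(t).
\end{aligned}
\end{equation}
Here $A_Y$ and $A_Z$ generate $C_0$-semigroups $S_Y(t)$ and $S_Z(t)$, their eigenvalues are algebraically simple, and $A_{YZ}:Z\to Y$ is bounded. Thus $b=(b_Y,b_Z)$, $D(A)=D(A_Y)\times D(A_Z)$, and
\[
A=\begin{pmatrix}A_Y&A_{YZ}\\0&A_Z\end{pmatrix},\qquad
S(t)=\begin{pmatrix}S_Y(t)&S_{YZ}(t)\\0&S_Z(t)\end{pmatrix}.
\]
The operator $A$ is assumed to satisfy (I) and (II). Let $\lambda_i$ be its distinct eigenvalues. Let $I_Y$ and $I_Z$ be the sets of indices of the eigenvalues of $A_Y$ and of $A_Z$. The set $I_{YZ}=I_Y\cap I_Z$ may be empty, finite or infinite.

\section{Eigenvectors of the operators $A$ and $A^*$}\label{sec:eig}

This section introduces the vectors in terms of which the criterion is stated. As in \cite{S24}, the basis in (II) consists of the generalized eigenvectors
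\[
\varphi_j=(\varphi_{Yj},0),\quad j\in I_Y,\qquad
\theta_k=(\theta_{Yk},\theta_{Zk}),\quad k\in I_Z,
\]
where $\varphi_{Yj}$ is an eigenvector of $A_Y$ for $\lambda_j$ and $\theta_{Zk}$ is an eigenvector of $A_Z$ for $\lambda_k$. The vector $(A-\lambda_k)\theta_k$ lies in $Y$ and is annihilated by a power of $A_Y-\lambda_k$. Since the eigenvalues of $A_Y$ are simple,
\[
A\theta_k=\lambda_k\theta_k+c_k\varphi_k
\]
for some scalar $c_k$. Here and below, a term containing $c_i$ is omitted if $i\notin I_{YZ}$.

Let $\psi_j=(\psi_{Yj},\psi_{Zj})$, $j\in I_Y$, and $\chi_k$, $k\in I_Z$, be the family biorthogonal to $\varphi_j,\theta_k$.\footnote{For $j\in I_{YZ}$, our $\varphi_j,\theta_j,\psi_j,\chi_j$ are the vectors $\phi_{1j},\phi_{2j},\psi_{1j},\psi_{2j}$ of \cite{S24}.} As for any Riesz basis, both families are bounded and complete, and the coordinate map is an isomorphism of $X$ onto $\ell^2$ \cite[Chapter 1]{Young}. We have
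\begin{equation}\label{chi}
\chi_k=(0,\chi_{Zk}),
\end{equation}
where $\chi_{Zk}$ is the eigenvector of $A_Z^*$ for $\bar\lambda_k$ with $\ip{\theta_{Zk}}{\chi_{Zk}}=1$. Indeed, $(0,\chi_{Zk})$ pairs to $1$ with $\theta_k$ and to $0$ with every other basis vector.

Finally, $S(t)\varphi_j=e^{\lambda_jt}\varphi_j$ and $S(t)\theta_k=e^{\lambda_kt}(\theta_k+c_kt\varphi_k)$. So the formula
\begin{equation}\label{coord}
\ip{S(t)x}{\psi_j}=e^{\lambda_jt}\bigl(\ip{x}{\psi_j}+c_jt\ip{x}{\chi_j}\bigr),
\qquad j\in I_Y,\ t\ge0,
\end{equation}
holds when $x$ is a basis vector, and hence for all $x\in X$.

\section{Partial controllability conditions}

\begin{definition}
A family $\{f_j\}$ in a Hilbert space is strongly minimal if there is $\gamma>0$ such that
\begin{equation}\label{SM}
\Bigl\|\sum_j a_jf_j\Bigr\|^2\ge\gamma\sum_j|a_j|^2
\end{equation}
for every finitely supported scalar sequence $a$.
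\end{definition}

Inequality \eqref{SM} says that the least eigenvalues of the finite Gram matrices are all at least $\gamma$, which is the form of the definition used in \cite{S24}.

For $j\in I_Y$ and $t\in[0,t_1]$ put
\[
b_j(t)=\ip{b}{\psi_j}+c_j(t_1-t)\ip{b}{\chi_j}
-e^{-\lambda_j(t_1-t)}\ip{S_Z(t_1-t)b_Z}{\psi_{Zj}} .
\]
The following statement is Theorem 1 of \cite{S24} when $I_{YZ}=\varnothing$, and Theorem 6 of \cite{S24} otherwise.\footnote{In \cite{S24} the weight in \eqref{ser} is printed as $e^{-2\lambda_jt_1}$, without a modulus. For real eigenvalues there is no difference. In general, \eqref{ser} is the form in which the condition is used in the proofs there.}

\begin{theorem}\label{main}
Under the assumptions of Section \ref{sec:sys}, suppose that
\begin{equation}\label{ser}
\sum_{j\in I_Y}\bigl|e^{-\lambda_jt_1}\ip{S_Z(t_1)z}{\psi_{Zj}}\bigr|^2<\infty
\qquad\text{for every }z\in Z .
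\end{equation}
Then system \eqref{CS} is partially null-controllable on $[0,t_1]$ if and only if the family
\begin{equation}\label{fam}
f_j(t)=e^{-\lambda_jt}b_j(t),\qquad j\in I_Y,
\end{equation}
is strongly minimal in $L_2[0,t_1]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the moment problem.} Since $PS(t)x=S(t)x-(0,S_Z(t)x_Z)$, formula \eqref{coord} gives
\begin{equation}\label{key}
e^{-\lambda_jt}\ip{PS(t)x}{\psi_j}
=\ip{x}{\psi_j}+c_jt\ip{x}{\chi_j}-e^{-\lambda_jt}\ip{S_Z(t)x_Z}{\psi_{Zj}} .
\end{equation}
Let $d_j(x)$ be the value of \eqref{key} at time $t_1$. For $x=b$, its value at time $t_1-t$ is $b_j(t)$. Hence, by \eqref{sol},
\[
e^{-\lambda_jt_1}\ip{Px(t_1)}{\psi_j}=d_j(x^0)+\int_0^{t_1}f_j(t)u(t)\,dt .
\]
By \eqref{chi}, a vector of $Y$ is orthogonal to all $\chi_k$, so it vanishes exactly when it is orthogonal to all $\psi_j$. Thus $Px(t_1)=0$ if and only if
\begin{equation}\label{MP}
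\int_0^{t_1}f_j(t)u(t)\,dt=-d_j(x^0),\qquad j\in I_Y .
\end{equation}

\emph{Step 2: the sequences $d(x)=(d_j(x))_{j\in I_Y}$, $x\in X$, are exactly the elements of $\ell^2(I_Y)$.} For $\alpha\in\ell^2(I_Y)$, the vector $x=\sum\alpha_j\varphi_j$ lies in $Y$, and \eqref{key} gives $d(x)=\alpha$.

Conversely, for $x\in X$ and $t=t_1$, the first term on the right of \eqref{key} is square-summable by (II), and the third by \eqref{ser}. The second is square-summable by (II) if the $c_j$ are bounded. To see that they are, apply \eqref{key} to $x=(0,\theta_{Zj})\in D(A)$, where $j\in I_{YZ}$. The first and third terms cancel, leaving $\ip{PS(t)x}{\psi_j}=c_jte^{\lambda_jt}$. Differentiation at $t=0$ gives $c_j=\ip{A_{YZ}\theta_{Zj}}{\psi_{Yj}}$. So $|c_j|\le\|A_{YZ}\|\,\|\theta_j\|\,\|\psi_j\|$, which is bounded in $j$.

\emph{Step 3: solvability.} Let $K$ be the set of finitely supported sequences $a$ with $\|\sum a_jf_j\|\le1$. Problem \eqref{MP} has a solution $u\in L_2[0,t_1]$ if and only if
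\[
M:=\sup_{a\in K}\Bigl|\sum_j a_jd_j(x^0)\Bigr|<\infty .
\]
Indeed, a solution gives $M\le\|u\|$ by the Cauchy--Schwarz inequality. If $M<\infty$, then by homogeneity $|\sum a_jd_j(x^0)|\le M\|\sum a_jf_j\|$ for every finitely supported $a$. So $\sum a_jf_j\mapsto-\sum a_jd_j(x^0)$ is a well-defined bounded linear functional on the span of the $f_j$, and the Riesz representation theorem supplies $u$.

By Step 2, the system is therefore partially null-controllable if and only if $K$ is weakly bounded in $\ell^2(I_Y)$. By the uniform boundedness principle, this holds if and only if $K$ is bounded in norm. By homogeneity, that is \eqref{SM}.
\end{proof}

Step 3 is the standard argument for Boas's theorem \cite{Boas}, based on the solvability condition of F.~Riesz and Helly; compare \cite[Chapter 4]{Young}. The formula for $c_j$ and the resulting bound are due to Shklyar \cite[Theorem 4 and Lemma 3]{S24}. Here the formula is read off from \eqref{key}.

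\begin{remark}\label{rem}
Condition \eqref{ser} was used only to show that $d(X)\subset\ell^2(I_Y)$. The equality $d(Y)=\ell^2(I_Y)$ does not need it. Hence, with or without \eqref{ser}, the family \eqref{fam} is strongly minimal if and only if every state in $Y$ is partially null-controllable on $[0,t_1]$. In particular, the necessity part of Theorem \ref{main} holds without \eqref{ser}.
\end{remark}

\begin{remark}
By \eqref{key} and Step 2, the series in \eqref{ser} converges for a given $z$ exactly when $d((0,z))=d((y,0))$ for some $y\in Y$, that is, when $S_{YZ}(t_1)z=S_Y(t_1)y$. So \eqref{ser} is equivalent to
\[
S_{YZ}(t_1)Z\subset S_Y(t_1)Y .
\]
In words, any effect of $z(0)$ on $y(t_1)$ can also be produced by a choice of $y(0)$.
\end{remark}

\subsection{The case $b\in Y$}

Corollaries 1, 2, 4 and 5 of \cite{S24} now follow together.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, let $b_Z=0$. The following are equivalent:
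\begin{enumerate}
\item[(a)] system \eqref{CS} is partially null-controllable on $[0,t_1]$;
\item[(b)] the family $\{\ip{b_Y}{\psi_{Yj}}e^{-\lambda_jt},\ j\in I_Y\}$ is strongly minimal in $L_2[0,t_1]$;
\item[(c)] the equation $\dot y=A_Yy+b_Yu$ is completely null-controllable on $[0,t_1]$.
\end{enumerate}
The equivalence of \textup{(b)} and \textup{(c)} does not require \eqref{ser}.
\end{corollary}

\begin{proof}
By \eqref{chi}, $b_j(t)=\ip{b_Y}{\psi_{Yj}}$, so (a) and (b) are equivalent by Theorem \ref{main}. For $x^0\in Y$ we have $z(t)\equiv0$, so (b) and (c) are equivalent by Remark \ref{rem}.
\end{proof}

\subsection{Example}

This example is not part of the proof. It shows that \eqref{ser} cannot be deleted from the sufficiency part of Theorem \ref{main}. The system is of the type considered after Remark 3 in \cite{S24}. A related failure for distributed controls appears in \cite[Theorem 1.3(3)]{ACD}.

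Let $A_Y$ be the Dirichlet Laplacian in $Y=L_2[0,\pi]$, with eigenvalues $-n^2$ and eigenvectors $e_n=\sqrt{2/\pi}\,\sin nx$, $n\ge1$. Let $Z=\mathbb C$, $A_Z=0$, $b_Z=0$, and
\[
A_{YZ}z=zh,\qquad h=\sum_{n\ge1}\frac{(-1)^n}{n}\,e_n,\qquad
b_Y=\sum_{n\ge1}\frac{1}{n^2}\,e_n .
\]
The eigenvectors $(e_n,0)$ and $(-A_Y^{-1}h,1)$ form a Riesz basis of $X$, and (I), (II) hold.

By \cite{FR}, for every $t_1>0$ the functions $e^{-n^2t}$ have a real biorthogonal family $\{q_n\}$ in $L_2[0,t_1]$ with $\|q_n\|\le C_\varepsilon e^{\varepsilon n^2}$ for each $\varepsilon>0$. Hence, for $y^0\in Y$, the series
\[
u(t)=-\sum_{n\ge1} n^2e^{-n^2t_1}\ip{y^0}{e_n}\,q_n(t_1-t)
\]
converges in $L_2[0,t_1]$, and this control steers $(y^0,0)$ to zero. By Remark \ref{rem}, the family \eqref{fam} is strongly minimal.

Suppose that some $u\in L_2[0,t_1]$ gives $y(t_1)=0$ from the state $(0,1)$. Put $F(\mu)=\int_0^{t_1}e^{-\mu s}u(t_1-s)\,ds$. The equations $\ip{y(t_1)}{e_n}=0$ read
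\[
F(n^2)=\frac{(-1)^{n+1}}{n}\bigl(1-e^{-n^2t_1}\bigr),
\]
so $|F((n+1)^2)-F(n^2)|\sim2/n$. But the Cauchy--Schwarz inequality gives $|F'(\mu)|\le\frac12\|u\|\mu^{-3/2}$ for $\mu>0$, so the same difference is $O(n^{-2})$. This contradiction shows that the system is not partially null-controllable on any $[0,t_1]$.

\section{Conclusion}

Under the hypotheses of \cite{S24}, the strong minimality criterion follows from identity \eqref{key}, the Riesz representation theorem and the uniform boundedness principle. The identity supplies the functions $f_j$, the data of the moment problem, and the constants $c_j$.

Several parts of the original proof are no longer needed: the separate treatment of disjoint and overlapping spectra, the expansion and resummation of the solution, the Riesz basis property of the four component families \cite[Lemma 1]{S24}, and the solvability theorems for the generalized eigenvector equations \cite[Theorems 4 and 5]{S24}. Verifying strong minimality for a concrete system is a separate question, and we have not revisited the sufficient conditions given for it in \cite[Theorems 2 and 3]{S24}.

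\end{document}
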